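# Sharp high-energy limits for discriminating bosonic loss-dephasing channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unlimited probe energy, discriminating two bosonic dephasing channels is a classical problem. It has remained open what a finite energy costs, and what happens when the channels also differ in transmissivity. Here we answer both questions at high energy for the asymmetric (Stein) error exponent. We allow all adaptive strategies with mean photon number $E$ per use, and all smooth, strictly positive phase densities $p$ and $q$. For transmissivities $\eta_0,\eta_1\in(0,1)$, the exponent equals $E\,d(\eta_0\|\eta_1)+\Gamma-c/E+O(E^{-3/2})$, where $d$ is the binary relative entropy and both constants are explicit. In general $\Gamma$ is not the relative entropy of $p$ and $q$. It is the average of that quantity over logistically distributed rotations of $q$, on a scale set by $\ln(\eta_0/\eta_1)$. The first two terms are an upper bound at every energy. For a lossless null channel, the correction is $c'/E^2+o(E^{-2})$, and we determine $c'$. For distinct transmissivities in $(0,1)$, we also obtain the symmetric error exponent up to $O(E^{-3/2})$.

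## I. Introduction

Light sent through a fiber or reflected from a sample loses photons and acquires a random phase. The two effects are modeled together by the loss-dephasing channel $\mathcal D_p\circ\mathcal L_\eta$ [1, 2]. Here $\mathcal L_\eta$ is the pure-loss channel of transmissivity $\eta$, and

$$
\mathcal D_p(\rho):=\int_{-\pi}^{\pi}\frac{d\phi}{2\pi}\,p(\phi)\,e^{-i\hat n\phi}\rho\, e^{i\hat n\phi} \tag{1}
$$

is the bosonic dephasing channel (BDC) with phase density $p$.

Huang, Lami, and Wilde [3] proved that two BDCs are exactly as distinguishable as their phase densities, even when followed by a common loss. Their attaining strategies need unbounded energy, and they singled out the energy-constrained problem as the main open question. They also asked what happens when the transmissivity varies along with the dephasing. Their simulation argument does not address either question: it is insensitive to the probe energy, and it needs the loss to be the same under both hypotheses.

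The closest subsequent work is by Huang, Lami, Singh, and Wilde [4]. They bounded the energy-constrained adaptive Stein exponent from above by a Belavkin–Staszewski channel divergence, and evaluated upper and lower bounds by semidefinite programming on a truncated Fock space. These bounds do not coincide in general. Energy-constrained symmetric discrimination of BDCs was studied in [5]. For the quantum Fisher information of a single probe under Gaussian dephasing, high-energy expansions were derived by semiclassical methods in [6, 7]. Error exponents pose an additional difficulty, because the channel relative entropy is not additive [8], so that a single-probe expansion does not limit general strategies.

In this paper, we determine the following at high energy, for smooth and strictly positive phase densities:

1. the Stein exponent of two loss-dephasing channels that differ in both transmissivity and phase noise,
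2. its leading finite-energy correction, with the exact constant, both with and without loss,
3. the symmetric error exponent, when the transmissivities are distinct and lie in $(0,1)$.

To the best of our knowledge, these are the first matching bounds for the Stein exponent that resolve either the interplay of loss and phase noise or the cost of a finite energy.

Our proofs rest on a chain rule for the relative entropy that keeps track of the photon-number distribution. Its derivation uses complex interpolation, in the tradition of [9–11]. The interpolating family is perturbed in a way inspired by the optimization over Kraus representations in quantum metrology [12, 13].

Section II fixes the setting, Section III states the results, and Section IV gives examples. Optimality and attainability are proved in Sections V and VI, and Section VII concludes. The appendices contain the proofs of three lemmas and one remainder estimate.

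## II. Energy-constrained channel discrimination

The null and alternative hypotheses are

$$
\mathcal N_0=\mathcal D_p\circ\mathcal L_{\eta_0},\qquad \mathcal N_1=\mathcal D_q\circ\mathcal L_{\eta_1}.
$$

Throughout, **$p$ and $q$ are infinitely differentiable, strictly positive densities on the circle**, normalized with respect to $d\phi/2\pi$. We write $\langle f\rangle:=\int p f\,d\phi/2\pi$, so that $D(p\|q)=\langle\ln(p/q)\rangle$. We assume that $\eta_0,\eta_1\in(0,1]$ and that

$$
d:=\eta_0\ln\frac{\eta_0}{\eta_1}+(1-\eta_0)\ln\frac{1-\eta_0}{1-\eta_1}
$$

is finite, with the second term read as zero if $\eta_0=1$. This excludes only $\eta_0<\eta_1=1$, where a single lost photon rules out the alternative.

An adaptive strategy calls the unknown channel $n$ times. Between calls it applies arbitrary channels to the output and a quantum memory, and at the end it makes a binary measurement. As in [4], the strategy has *energy $E$* if, under each hypothesis, the mean photon numbers of its $n$ inputs sum to at most $nE$.

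Let $\alpha_n$ be the probability of deciding $\mathcal N_1$ when the channel is $\mathcal N_0$, and let $\beta_n$ be the probability of the opposite error. The Stein exponent is

$$
Z(E):=\lim_{\varepsilon\to0}\,\limsup_{n\to\infty}\ \sup\Big\{-\tfrac1n\ln\beta_n:\ \alpha_n\le\varepsilon\Big\},
$$

with the supremum over strategies of energy $E$. Our results also hold with $\liminf$ in place of $\limsup$. The upper bounds on $Z(E)$ use the energy constraint only under $\mathcal N_0$.

## III. Main results

Set $\lambda:=\ln(\eta_0/\eta_1)$ and $q_t(\phi):=q(\phi-\lambda t)$. The central quantity of this paper is

$$
\Gamma:=\int_{\mathbb R}\frac{\pi\,dt}{2\cosh^2\pi t}\;D(p\|q_t). \tag{2}
$$

The weight is a logistic probability density. To describe the finite-energy corrections, define

$$
g:=\int_{\mathbb R}\frac{\pi\,dt}{2\cosh^2\pi t}\,\ln q_t,\qquad
v_t(\phi):=\int_0^t\big[(\ln p)'(\phi)-g'(\phi-\lambda\tau)\big]\,d\tau,
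$$

$$
J:=\int_{\mathbb R}\frac{\pi\,dt}{\sinh^2\pi t}\,\langle v_t^2\rangle,\qquad
V:=\int_{\mathbb R}\frac{\pi\,dt}{\sinh^2\pi t}\,\big(\langle v_t^2\rangle-\langle v_t\rangle^2\big). \tag{3}
$$

Finally, let $-\zeta_1\approx-2.338$ be the largest zero of the Airy function $\operatorname{Ai}$.

### A. Asymmetric hypothesis testing

**Theorem 1.** *Under the assumptions of Section II, the following statements hold.*

*(a) For all $n$ and $E$, every adaptive strategy of energy $E$ satisfies*

$$
(1-\alpha_n)\ln\frac1{\beta_n}\le n\,(Ed+\Gamma)+\ln2. \tag{4}
$$

*In particular, $Z(E)\le Ed+\Gamma$.*

*(b) If $\eta_0<1$, then as $E\to\infty$,*

$$
Z(E)=Ed+\Gamma-\frac{1-\eta_0}{4\eta_0}\,\frac JE+O(E^{-3/2}). \tag{5}
$$

*This expansion is attained by independent copies of one signal–idler probe that depends only on $E$.*

*(c) If $\eta_0=1$, then as $E\to\infty$,*

$$
Z(E)=Ed+\Gamma-\frac{4\zeta_1^3}{27}\,\frac V{E^2}+o(E^{-2}). \tag{6}
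$$

*This expansion is attained by parallel strategies. The supremum of the output relative entropy over single-use probes of energy at most $E$, with an arbitrary idler, obeys (6) with $J$ in place of $V$.*

Thus adaptivity gives no advantage to the orders shown. Entanglement between channel uses gives none in case (b). In case (c), it improves the leading correction exactly when $V<J$.

### B. Symmetric hypothesis testing

Let $\widetilde Z(E)$ be the Stein exponent with the two hypotheses exchanged.

**Corollary 2.** *Suppose in addition that $\eta_0,\eta_1\in(0,1)$ are distinct. For large $E$, there is a sequence of adaptive strategies of energy $E$ for which $\beta_n$ and $\alpha_n$ decay simultaneously with exponents at least $Z(E)-O(E^{-3/2})$ and $\widetilde Z(E)-O(E^{-3/2})$. For fixed nonzero priors, the optimal exponent of the average error probability is*

$$
\min\{Z(E),\widetilde Z(E)\}+O(E^{-3/2}).
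$$

Both terms in the minimum are given by (5). This corollary makes essential use of the fact that the energy is constrained only in expectation.

## IV. Examples

**Equal transmissivities.** Let $\eta_0=\eta_1=\eta$ and $u:=(\ln(p/q))'$. Then $\lambda=0$ and $v_t=tu$. Since $\int\pi t^2\sinh^{-2}(\pi t)\,dt=1/3$, Theorem 1 gives

$$
Z(E)=D(p\|q)-
\begin{cases}
\dfrac{1-\eta}{12\,\eta}\,\dfrac{\langle u^2\rangle}{E}+O(E^{-3/2}), & \eta<1,\\[2ex]
\dfrac{4\zeta_1^3}{81}\,\dfrac{\langle u^2\rangle-\langle u\rangle^2}{E^2}+o(E^{-2}), & \eta=1.
\end{cases} \tag{7}
$$

This is the optimal speed of convergence to the limit found in [3]. If $p$ and $q$ are even, then $\langle u\rangle=0$, and independent probes suffice in both cases. For two nonuniform von Mises densities whose centers do not differ by a multiple of $\pi$, one has $\langle u\rangle\ne0$. At $\eta=1$ and large $E$, their energy-constrained channel relative entropy is therefore strictly superadditive.

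**Unequal transmissivities.** For the von Mises densities $p\propto e^{b_0\cos\phi}$ and $q\propto e^{b_1\cos\phi}$,

$$
\Gamma=D(p\|q)+b_1\,\frac{I_1(b_0)}{I_0(b_0)}\left(1-\frac{\lambda/2}{\sinh(\lambda/2)}\right),
$$

where $I_0,I_1$ are modified Bessel functions. Photon counting with Fock states achieves the rate $Ed$, and so one might expect the high-energy exponent to be $Ed+D(p\|q)$. The formula shows that this guess can fail in either direction, according to the sign of $b_0b_1$. More generally, (2) gives $\Gamma>0$ whenever $\lambda\neq0$ and the two channels share the same nonuniform phase noise.

The following heuristic, which is not used in the proofs, explains the logistic average. Changing the transmissivity multiplies amplitudes by $e^{-\lambda\hat n/2}$, and this factor does not commute with the phase. Formally, $\ln(e^{-\lambda\hat n/2}\,q\,e^{-\lambda\hat n/2})=-\lambda\hat n+g$, so that $g$ takes the place of $\ln q$.

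## V. Optimality

### A. Revealing the number of lost photons

Identify $\ell^2(\mathbb Z)$ with $L^2(d\phi/2\pi)$ through $|m\rangle=e^{im\phi}$. Functions of $m$ act as diagonal operators. Functions of $\phi$ act by multiplication, with matrix elements $\langle m|f|m'\rangle=\hat f(m-m')$. Then

$$
\mathcal D_p(\rho)=p\odot\rho,\qquad e^{-it\lambda\hat n}\,q\,e^{it\lambda\hat n}=q_t, \tag{8}
$$

where $\odot$ is the entrywise product in the photon-number indices.

For $m$ input photons and $k$ lost photons, put

$$
\ell_k(m):=\Big[\tbinom mk\eta_0^{m-k}(1-\eta_0)^k\Big]^{1/2},\qquad
\Lambda_k(m):=(m-k)\lambda+k\ln\frac{1-\eta_0}{1-\eta_1},
$$

with $\ell_k(m)=0$ unless $0\le k\le m$. Note that $\sum_k\ell_k(m)^2\Lambda_k(m)=md$. If $k$ is revealed to the receiver, then inputs $\rho$ and $\sigma$ to the two channels produce

$$
\rho_0=\bigoplus_k p\odot(\ell_k\rho\,\ell_k),\qquad
\rho_1=\bigoplus_k q\odot\big(e^{-\Lambda_k/2}\ell_k\,\sigma\,\ell_k e^{-\Lambda_k/2}\big). \tag{9}
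$$

When $\eta_0=1$, we retain only $k=0$, with $\Lambda_0(m)=\lambda m$, because the other blocks do not contribute to the relative entropy. Lowering the photon number by $k$ and discarding $k$ recovers the true outputs. By data processing, $D(\mathcal N_0(\rho)\|\mathcal N_1(\sigma))\le D(\rho_0\|\rho_1)$.

### B. Interpolating between the two channels

Consider the strip $0\le\operatorname{Re}z\le\frac12$, with left edge $\mathsf L=\{it\}$ and right edge $\mathsf R=\{\frac12+it\}$. Define

$$
\int_{\mathsf L}f:=\mathrm{p.v.}\!\int_{\mathbb R}\frac{\pi f(it)}{\sinh^2\pi t}\,dt,\qquad
\int_{\mathsf R}f:=\int_{\mathbb R}\frac{\pi f(\frac12+it)}{\cosh^2\pi t}\,dt,\qquad
\int_\partial:=\int_{\mathsf L}+\int_{\mathsf R}.
$$

Call a function of $z$, or of $(z,\phi)$, *tame* if it is holomorphic in $z$ inside the strip, smooth up to the boundary, and polynomially bounded in $|z|$ along with each of its derivatives. A dot denotes $\partial_z$.

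The first lemma bounds the relative entropy from both sides. It is an interpolation counterpart of Kosaki's variational formula [14], and closely related analytic functions appear in [9–11]. Its proof is in Appendix A.

**Lemma 3.** *Let $\rho_0$ be a state and $\rho_1$ a positive operator, both invertible on a finite-dimensional space. Let $\omega_z$ be tame with $\omega_0=\rho_0$. Suppose that $\omega_z=C_zB_z^\dagger$ on $\mathsf R$, where $B_zB_z^\dagger=\rho_1$. The following hold whenever the integrals exist.*

*(a) If $\|\omega_z\|_1\le N_z$ on $\mathsf L$, then*

$$
D(\rho_0\|\rho_1)\le-\operatorname{Re}\operatorname{Tr}\dot\omega_0+\int_{\mathsf L}(N_z-1)+\frac12\int_{\mathsf R}\big(\|C_z\|_2^2-1\big).
$$

*(b) Suppose also that $\omega_z=AC_z$ on $\mathsf L$, where $AA^\dagger=\rho_0$, and set*

$$
\Psi:=-\operatorname{Re}\operatorname{Tr}\dot\omega_0+\frac12\int_\partial\big(\|C_z\|_2^2-1\big).
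$$

*For every tame matrix function $X_z$ with $X_0=I$,*

$$
0\le\Psi-D(\rho_0\|\rho_1)\le\frac12\int_{\mathsf L}\|C_z-A^\dagger X_z^\dagger\|_2^2+\frac12\int_{\mathsf R}\|C_z-X_z^\dagger B_z\|_2^2.
$$

The next lemma supplies the functions from which we build $\omega_z$ and $X_z$. They are constructed in Appendix B.

**Lemma 4.** *There are tame functions $F_z,a_z,h_z,y_z$ on the circle, with $1/F_z$ also tame, that have the following properties.*

1. *$F_0=1$ and $\langle\dot F_0\rangle=\Gamma$. Moreover, $|F_z|^2=1$ on $\mathsf L$ and $|F_z|^2=p/q_t$ on $\mathsf R$.*
2. *$\partial_\phi F_z=ia_zF_z$ and $a_{it}=v_t$.*
3. *$h_0=y_0=0$. Moreover, $\bar y=h+a$ on $\mathsf L$ and $\bar y=h$ on $\mathsf R$.*
4. *For each $\phi$,*
$$
\int_\partial|h|^2=\int_{\mathsf R}ha=\frac12\int_{\mathsf L}a^2. \tag{10}
$$
*The same identities hold for the pairs $(\langle h\rangle,\langle a\rangle)$ and $(h-\langle h\rangle,a-\langle a\rangle)$.*

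For later use, we describe the interpolating operators on $r$ modes. The optimality proof needs only $r=1$. On $r$ modes, $m$, $k$, and $\phi$ are vectors. The functions $p,q,F,\ell_k$ become products over the modes, $\Lambda_k$ becomes a sum, and $a,h,y$ become vectors, with $h^\mu=h(\phi_\mu)$ and so on.

A *test field* is a family of $C^2$ maps $\gamma_k:\mathbb R^r\to\mathbb R^r$ for which the norms $\|\gamma\|_\infty,\|\gamma'\|_\infty,\|\gamma''\|_\infty$, taken uniformly in $k$, are at most some constant $K$. Given a test field, define

$$
s_z:=p/F_z,\qquad S_{k,z}:=s_z+s_zh_z\cdot\gamma_k(\hat n). \tag{11}
$$

Implied constants below depend only on the two channels, $r$, and $K$. On the edges of the strip they may also grow polynomially in $|t|$, which is harmless because the weights decay exponentially.

**Lemma 5.** *With $\gamma=\gamma_k(m)$, we have on $\mathsf L$ and $\mathsf R$, respectively,*

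$$
\big\|p^{-1/2}S_{k,z}|m\rangle\big\|^2=\big\langle|1+h\cdot\gamma|^2\big\rangle, \tag{12}
$$

$$
\big\|q_t^{-1/2}S_{k,z}^\dagger|m\rangle\big\|^2=\big\langle|1+h\cdot\gamma|^2\big\rangle+2\operatorname{Re}\sum_{\mu,\nu}\partial_\nu\gamma^\mu\,\langle h^\mu a^\nu\rangle+O(\delta), \tag{13}
$$

*where $\delta:=|\gamma_k(m)|\,\|\gamma'\|_\infty+\|\gamma'\|_\infty^2+\|\gamma''\|_\infty$. Both formulas remain valid if $h$ is replaced by $h-\langle h\rangle$ throughout (11)–(13).*

The proof is in Appendix C.

### C. A chain rule that depends on the energy

Let $r=1$, and let $\rho,\sigma$ be states of a finite-dimensional memory and finitely many Fock levels. Write $\mathbb E$ for the expectation in which $m$ has the photon-number distribution of $\rho$ and $k$ has conditional distribution $\ell_k(m)^2$. Set

$$
Q(m):=\sum_k\ell_k(m)^2\gamma_k(m)^2,\qquad \operatorname{Lip}Q:=\sup_{m\ge0}|Q(m+1)-Q(m)|.
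$$

**Proposition 6.** *For every test field,*

$$
D(\mathcal N_0(\rho)\|\mathcal N_1(\sigma))\le D(\rho\|\sigma)+d\,\mathbb Em+\Gamma+\frac V2\,\mathbb E\Big[\gamma'+\frac{\gamma^2}2\Big]+O(\mathbb E\delta+\operatorname{Lip}Q). \tag{14}
$$

*If $\sum_k\ell_k(m)^2\gamma_k(m)=0$ for all $m\ge0$, then (14) also holds with $J$ in place of $V$.*

*Proof.* We may assume that $\rho$ and $\sigma$ are invertible. Indeed, mix both with a small multiple of the maximally mixed state, and use joint convexity at the input and lower semicontinuity at the output. The operators in (9) are then invertible, with the $k$th block restricted to $m\ge k$.

For the first assertion, replace $h,a$ by $h-\langle h\rangle,a-\langle a\rangle$ throughout. For the second, leave them unchanged. In either case,

$$
\langle h_z\rangle\sum_k\ell_k(m)^2\gamma_k(m)=0\quad\text{for all }z\text{ and all }m\ge0. \tag{15}
$$

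We apply Lemma 3(a) to

$$
\omega_z:=\bigoplus_kS_{k,z}\odot\big(\ell_k\,\rho^{1-z}\sigma^z\,\ell_k\,e^{-z\Lambda_k}\big).
$$

Then $\omega_0=\rho_0$. Differentiating the trace and using (15) gives

$$
-\operatorname{Tr}\dot\omega_0=D(\rho\|\sigma)+d\,\mathbb Em+\Gamma. \tag{16}
$$

We need the standard factorization of entrywise products. For a bounded operator $P$ on $\ell^2(\mathbb Z)$, let $P^{(j)}$ be diagonal with entries $\langle m|P|j\rangle$. Let $[P;x]$ be the row of operators $(P^{(j)}x)_{j\in\mathbb Z}$. Then

$$
\begin{aligned}
(P_1P_2^\dagger)\odot(x_1x_2^\dagger)&=[P_1;x_1]\,[P_2;x_2]^\dagger,\\
\|[P;x]\|_2^2&=\sum_m\big\|P^\dagger|m\rangle\big\|^2\operatorname{Tr}\big[|m\rangle\langle m|\,xx^\dagger\big].
\end{aligned} \tag{17}
$$

*Right edge.* In block $k$, use (17) with

$$
P_1=S_{k,z}q_t^{-1/2}e^{-it\Lambda_k},\quad x_1=\ell_k\rho^{1/2-it}\sigma^{it},\quad P_2=q^{1/2},\quad x_2=e^{-\Lambda_k/2}\ell_k\sigma^{1/2}.
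$$

By (8), $P_1P_2^\dagger=S_{k,z}e^{-it\Lambda_k}$. Hence $\omega_z=C_zB^\dagger$ with $BB^\dagger=\rho_1$. Since $x_1x_1^\dagger=\ell_k\rho\,\ell_k$, equations (13) and (15) give

$$
\|C_z\|_2^2=1+\langle|h|^2\rangle\,\mathbb E\gamma^2+2\operatorname{Re}\langle ha\rangle\,\mathbb E\gamma'+O(\mathbb E\delta). \tag{18}
$$

*Left edge.* The unitary factor $e^{-it\Lambda_k}$ does not affect the trace norm. Take $x_1=\ell_k\rho^{1/2}$ and $x_2=\ell_k\sigma^{-it}\rho^{1/2+it}$. The second factor involves the state $\sigma^{-it}\rho\,\sigma^{it}$, whose energy is unconstrained. We remove the dependence on this state by introducing

$$
b(m):=\big(1+\langle|h|^2\rangle Q(m)\big)^{1/2}
$$

and splitting $S_{k,z}=bS_{k,z}b^{-1}+(S_{k,z}-bS_{k,z}b^{-1})$.

For the first term, use $P_1=bp^{1/2}$ and $P_2^\dagger=p^{-1/2}S_{k,z}b^{-1}$. By (12) and (15), $\sum_k\ell_k(m)^2\|P_2^\dagger|m\rangle\|^2=1$ for every $m\geq0$. Thus the squared norms of the two factors in (17), summed over $k$, are $\mathbb Eb^2$ and $1$. By Cauchy–Schwarz, this term contributes at most

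$$
(\mathbb Eb^2)^{1/2}\le1+\tfrac12\langle|h|^2\rangle\,\mathbb E\gamma^2
$$

to $\|\omega_z\|_1$.

For $m,m+j\ge0$, the $(m+j,m)$ entry of the second term has modulus at most

$$
\big(|\hat s(j)|+K|\widehat{sh}(j)|\big)\,|j|\,\langle|h|^2\rangle\operatorname{Lip}Q.
$$

A matrix supported on one diagonal is a shift times a diagonal operator. By (17) and Cauchy–Schwarz, its contribution to $\|\omega_z\|_1$ is at most the supremum of the moduli of its entries. Summing over $j$ yields

$$
\|\omega_z\|_1\le1+\langle|h|^2\rangle\Big[\tfrac12\mathbb E\gamma^2+O(\operatorname{Lip}Q)\Big]. \tag{19}
$$

Since $h_0=0$, the excess over $1$ is $O(t^2)$ near $t=0$ and is integrable on $\mathsf L$.

Now insert (16), (18), and (19) into Lemma 3(a). By (10), both $\int_\partial\langle|h|^2\rangle$ and $\int_{\mathsf R}\langle ha\rangle$ equal $V/2$ in the centered case and $J/2$ in the other. ∎

### D. Upper bounds on the Stein exponent

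Suppose that the increase of relative entropy in one channel use is at most $f(\mathbb Em)$, where $f$ is affine and nondecreasing. The operations between calls cannot increase the relative entropy. Summing over the calls, as in the amortization argument of [15], and applying data processing to the final measurement gives

$$
(1-\alpha_n)\ln(1/\beta_n)\le nf(E)+\ln2 \tag{20}
$$

for finite-dimensional strategies.

The same bound holds for all strategies. Before each call, project the memory and mode onto a finite-dimensional product subspace with a photon-number cutoff, and reset to a fixed state with a vacuum input on failure. This step does not increase the mean photon number. Choose the subspaces in reverse order, so that the trace-norm errors from earlier calls are negligible even when multiplied by the later cutoffs. The error probabilities then change arbitrarily little, and the energy increases arbitrarily little. Thus (20) holds in general, and $Z(E)\le f(E)$.

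*Part (a).* Take $\gamma=0$ in Proposition 6. The remainder vanishes, and (4) follows.

For the other parts, fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $[0,2]$ and is supported in $[-1,3]$.

*Part (b).* Write $\eta=\eta_0$ and $\bar\eta=1-\eta_0$. Take

$$
\gamma_k(m):=\vartheta(m/E)\,\frac{k-\bar\eta m}{\eta E} \tag{21}
$$

for $k\le3E$, and $\gamma_k:=0$ otherwise. Formula (21) then holds whenever $m\ge k$. The $j$th derivative of $\gamma_k$ is uniformly $O(E^{-j})$ for $j=0,1,2$. Given $m$, the variable $k$ has mean $\bar\eta m$ and variance $\eta\bar\eta m$. Hence $\gamma$ has conditional mean zero, and with $x=m/E$,

$$
Q(m)=\frac{\bar\eta}{\eta E}\,x\,\vartheta(x)^2 .
$$

It follows that $\operatorname{Lip}Q=O(E^{-2})$ and $\mathbb E\delta=O(E^{-3/2})$, uniformly in the input. Furthermore,

$$
\mathbb E\Big[\gamma'+\frac{\gamma^2}2\,\Big|\,m\Big]=-\frac{\bar\eta}{2\eta E}\big(2\vartheta-x\vartheta^2\big)\le-\frac{\bar\eta}{2\eta E}(2-x). \tag{22}
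$$

This is an equality for $x\le2$. For $x>2$, it follows from $2\vartheta-x\vartheta^2\ge\vartheta^2(2-x)\ge2-x$. The right-hand side of (22) is affine and increasing in $m$. Proposition 6 with $J$, together with (20), proves the upper bound in (5).

*Part (c).* Now $k=0$. Fix $0<\zeta<\zeta_1$, and set $\kappa=2\zeta/3$ and

$$
\chi_0(x):=2\,\frac{d}{dx}\ln\operatorname{Ai}(\kappa x-\zeta),\qquad x\ge0.
$$

This function is smooth and is $O(\sqrt x)$ at infinity. The Airy equation gives $\chi_0'+\chi_0^2/2=2(\kappa^3x-\kappa^2\zeta)$, which is positive for $x>3/2$. For $T\ge1$, the function $\chi(x):=\vartheta(x/T)\chi_0(x)$ therefore satisfies

$$
\chi'+\chi^2/2\le2(\kappa^3x-\kappa^2\zeta)+O_\zeta(T^{-1/2})\qquad(x\ge0). \tag{23}
$$

Extend $\chi$ to a smooth function of compact support on $\mathbb R$, and take $\gamma(m)=\chi(m/E)/E$. The remainder in (14) is $O_{\zeta,T}(E^{-3})$. Since $\kappa^2\zeta-\kappa^3=4\zeta^3/27$, we obtain

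$$
Z(E)\le Ed+\Gamma-\frac V{E^2}\Big(\frac{4\zeta^3}{27}-O_\zeta(T^{-1/2})\Big)+O_{\zeta,T}(E^{-3}).
$$

Letting $E\to\infty$, then $T\to\infty$, and then $\zeta\to\zeta_1$ proves the upper bound in (6).

## VI. Attainability

### A. Number-correlated probes

On $r$ modes, we use probes $\sum_m\sqrt{w(m)}\,|m\rangle|m\rangle$ with finitely supported $w$, a standard choice for sensing loss [16]. The first register is an idler. Different loss vectors $k$ lead to orthogonal output subspaces. With $\psi_k:=\sqrt w\,\ell_k$, the outputs are isometrically equivalent to

$$
\rho_0=\bigoplus_k\psi_k\,p\,\psi_k,\qquad \rho_1=\bigoplus_ke^{-\Lambda_k/2}\psi_k\,q\,\psi_ke^{-\Lambda_k/2}, \tag{24}
$$

with the convention following (9) when $\eta_0=1$. Each block is invertible on the support of $\psi_k$. The quantum Stein lemma [17] states that the relative entropy of two finite-dimensional states is an achievable type II exponent for independent copies, with type I error tending to zero. Repeating the probe therefore achieves the rate $D(\rho_0\|\rho_1)/r$.

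Let $\mathbb E$ denote expectation with respect to $\psi_k(m)^2$, and let $\|\cdot\|$ denote the $\ell^2$ norm in $(k,m)$. For a test field, define

$$
\Delta:=\max_\mu\big\|\psi(\cdot+e_\mu)-\psi-\tfrac12\gamma^\mu\psi\big\|+\big\||\gamma|^2\psi\big\|+\|\gamma'\|_\infty,
$$

where the shift acts on $m$. The first term measures how well $\gamma$ approximates the logarithmic derivative of $\psi^2$.

**Proposition 7.** *For every such probe and every test field, $\Psi-O(\Delta^2)\le D(\rho_0\|\rho_1)\le\Psi$, where*

$$
\Psi=d\sum_\mu\mathbb Em_\mu+r\Gamma+\frac12\sum_{\mu,\nu}M_{\mu\nu}\,\mathbb E\Big[\partial_\nu\gamma^\mu+\frac{\gamma^\mu\gamma^\nu}2\Big]+O(\mathbb E\delta). \tag{25}
$$

*The matrix $M$ has diagonal entries $J$ and off-diagonal entries $J-V$.*

*Proof.* We apply Lemma 3(b), suppressing the direct sum over $k$. Take $\omega_z=\psi S_z\psi\,e^{-z\Lambda}$, with the factorizations

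$$
\begin{aligned}
&\text{on }\mathsf L:&& A=\psi p^{1/2},&& C_z=p^{-1/2}S_z\psi\,e^{-z\Lambda},\\
&\text{on }\mathsf R:&& B_z^\dagger=q_t^{1/2}\psi\,e^{-z\Lambda},&& C_z=\psi S_zq_t^{-1/2}.
\end{aligned} \tag{26}
$$

Then $\|C_z\|_2^2$ is the expectation of (12) or (13), and

$$
-\operatorname{Tr}\dot\omega_0=d\sum_\mu\mathbb Em_\mu+r\Gamma-\langle\dot h_0\rangle\cdot\mathbb E\gamma.
$$

The terms of $\Psi$ proportional to $\mathbb E\gamma$ cancel, because $\int_\partial\langle h\rangle=\langle\dot h_0\rangle$ by (A1). By (10) and the independence of different modes,

$$
\int_\partial\langle h^\mu\bar h^\nu\rangle=\int_{\mathsf R}\langle h^\mu a^\nu\rangle=\tfrac12M_{\mu\nu}.
$$

This proves (25) and the upper bound.

For the lower bound, let $X_z$ be the compression to the support of $\psi$ of $e^{z\Lambda}Y_z$, where

$$
Y_z:=F_z+F_z\,(y_z-a_z/2)\cdot\gamma(\hat n). \tag{27}
$$

Appendix D shows that the two differences in Lemma 3(b) have Hilbert–Schmidt norms $O(|t|\Delta)$ on $\mathsf L$ and $O(\Delta)$ on $\mathsf R$. Their squares integrate to $O(\Delta^2)$. ∎

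### B. Lossy null channel

Let $r=1$ and $W=\lfloor E^{3/4}\rfloor$. Consider the distributions proportional to $\cos^2(\pi(m-m_0)/2W)$ on $|m-m_0|\le W$. Let $w$ be the mixture with mean $E$ of the two centered at $m_0=\lfloor E\rfloor$ and $m_0=\lfloor E\rfloor+1$. By convexity of the squared Hellinger distance,

$$
\big\|\sqrt w(\cdot+1)-\sqrt w\big\|=O(E^{-3/4}). \tag{28}
$$

We again use the test field (21). For $k\le m$,

$$
\frac{\ell_k(m+1)}{\ell_k(m)}=\Big(1-\frac{k-\bar\eta(m+1)}{\eta(m+1)}\Big)^{-1/2}.
$$

Expand this expression where the fraction in parentheses has modulus at most $1/2$. The remaining values of $k$ have exponentially small probability under both binomial distributions. The binomial fourth central moment is $O(m^2)$, and so

$$
\sum_k\Big|\ell_k(m+1)-\ell_k(m)-\frac{k-\bar\eta m}{2\eta m}\,\ell_k(m)\Big|^2=O(m^{-2}). \tag{29}
$$

On the support of $w$, replacing the denominator $2\eta m$ by $2\eta E$ changes the vector in (29) by $O(E^{-3/4})$ in norm. Also, $\||\gamma|^2\psi\|$ and $\|\gamma'\|_\infty$ are $O(E^{-1})$. Together with (28), this gives $\Delta=O(E^{-3/4})$.

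As before, $\mathbb E\delta=O(E^{-3/2})$. For large $E$, the probe is supported in $[0,2E]$, where (22) is an equality. Proposition 7 yields

$$
D(\rho_0\|\rho_1)=Ed+\Gamma-\frac{\bar\eta J}{4\eta E}+O(E^{-3/2}),
$$

which completes the proof of Theorem 1(b).

### C. Lossless null channel

Fix a nonnegative $\Phi\in C_c^\infty((0,\infty)^r)$ with $\|\Phi\|_2=1$, such that each coordinate has mean less than $1$ under $\Phi^2$. Take $\psi(m)\propto\Phi(m/E)$. For large $E$, this probe has mean photon number less than $E$ per mode.

Given $\epsilon>0$, choose $\chi\in C_c^\infty(\mathbb R^r;\mathbb R^r)$ with $\|\nabla\Phi-\chi\Phi/2\|_2\le\epsilon$. This is possible because $\nabla\Phi/\Phi\in L^2(\Phi^2dx)$ and $\nabla\Phi=0$ wherever $\Phi=0$. For $\gamma(m)=\chi(m/E)/E$, convergence of Riemann sums gives $\Delta\le(\epsilon+o(1))/E$ and

$$
E^2\,\mathbb E\Big[\partial_\nu\gamma^\mu+\frac{\gamma^\mu\gamma^\nu}2\Big]\longrightarrow\int\Big(-2\chi^\mu\Phi\,\partial_\nu\Phi+\frac12\chi^\mu\chi^\nu\Phi^2\Big)dx.
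$$

The right-hand side tends to $-2\int\partial_\mu\Phi\,\partial_\nu\Phi$ as $\epsilon\to0$. Also, $\mathbb E\delta=O_\chi(E^{-3})$. We may take $K=1$ for large $E$, so the constant in $O(\Delta^2)$ does not depend on $\chi$. Proposition 7 therefore gives

$$
D(\rho_0\|\rho_1)=d\sum_\mu\mathbb Em_\mu+r\Gamma-\frac{V\|\nabla\Phi\|_2^2+(J-V)\big\|\sum_\mu\partial_\mu\Phi\big\|_2^2+o(1)}{E^2}. \tag{30}
$$

Since $\ell_0(m)=1$ for $m\ge0$ and $d=\lambda$, translating the probe upward by an integer changes only the first term. Time sharing between two translates makes that term equal to $rEd$.

It remains to choose $\Phi$. The normalized function proportional to $\operatorname{Ai}(2\zeta_1x/3-\zeta_1)$ on $[0,\infty)$ vanishes at $0$. By the Airy equation and the virial identity, its square has mean $1$ and its derivative has squared norm $4\zeta_1^3/27$. This profile is familiar from phase estimation at fixed mean energy [18]. By approximation and a slight rescaling, there are normalized $\varphi\in C_c^\infty(0,\infty)$ with $\varphi\geq0$, $\int x\varphi^2<1$, and $\|\varphi'\|_2^2$ arbitrarily close to $4\zeta_1^3/27$.

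Given such a $\varphi$, choose a normalized real $\xi\in C_c^\infty(0,\tau_0)$, where $0<\tau_0<1-\int x\varphi^2$. Define

$$
\Phi(x)^2:=\int d\tau\ \xi(\tau)^2\prod_{\mu=1}^r\varphi(x_\mu-\tau)^2 .
$$

The function $\Phi$ is the $L^2(d\tau)$ norm of a smooth function of compact support. It is therefore Lipschitz, and $\|\partial_\mu\Phi\|_2\le\|\varphi'\|_2$. Translating all coordinates together is equivalent to translating $\xi$, and so $\|\sum_\mu\partial_\mu\Phi\|_2\le\|\xi'\|_2$. Mollifying and renormalizing $\Phi$ changes these norms and the means arbitrarily little.

The coefficient of $-E^{-2}$ in (30), per channel use, is thus at most

$$
V\|\varphi'\|_2^2+(J-V)\|\xi'\|_2^2/r,
$$

up to an arbitrarily small error. Taking $r$ large proves the lower bound in (6).

For single-use probes, (30) with $r=1$ and $\Phi=\varphi$ gives the lower bound with $J$, where the time-sharing variable is stored in the idler. For the converse, purification, truncation, and lower semicontinuity reduce the problem to pure probes with finite photon-number support. For such a probe, (9) with $\rho=\sigma$ is isometrically equivalent to (24). The upper bound in Proposition 7, with the test field from (23) and $M_{11}=J$, then gives the matching estimate. This completes the proof of Theorem 1.

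### D. Symmetric hypothesis testing

We prove Corollary 2. If the average error decays exponentially, then both errors tend to zero, and each exponent is bounded by the corresponding Stein exponent.

For attainability, we spend extra resources only when the data are inconclusive, as in sequential hypothesis testing [19]. The strategy has three steps.

1. Send single photons in the first $\lceil\sqrt n\rceil$ uses, and form a guess $i\in\{0,1\}$ from the number transmitted. Since $\eta_0\ne\eta_1$, the guess is correct with probability tending to one.
2. In all remaining uses but the last, send the probe of Section VI B with mean photon number $E-E^{-2}$. Perform a Stein test with $\mathcal N_i$ as its null hypothesis. If the test accepts, output $i$ and send vacuum in the last use.
3. Otherwise, send a Fock state of $Tn$ photons in the last use, and decide by thresholding the transmitted count.

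By Hoeffding's inequality, the third step errs with probability at most $e^{-Tn(\eta_0-\eta_1)^2/2}$. Fix an integer $T$ for which this exponent exceeds both Stein exponents. The third step occurs with probability $o(1)$ under both hypotheses, so the energy constraint holds for large $n$. Any other error requires a Stein test to accept a false null hypothesis. Theorem 1(b) now gives both claimed exponents.

### E. Comparison with the coherent-state method

Let $\eta_0=\eta_1=\eta$. In the coherent-state method of [3], heterodyne detection adds a symmetric phase error with variance $\varsigma=(1+o(1))/(2\eta E)$ and fourth moment $O(E^{-2})$. It replaces $p$ by $p+\varsigma p''/2+O(E^{-2})$, and similarly for $q$. Integration by parts shows that the resulting rate is

$$
D(p\|q)-\frac{\langle u^2\rangle}{4\eta E}+o(E^{-1}).
$$

For $p\ne q$ and $\eta<1$, its deficit is asymptotically $3/(1-\eta)$ times the optimal deficit in (7). For $\eta=1$, it misses the optimal power of $E$.

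## VII. Conclusion

For smooth, strictly positive phase densities, we have determined the adaptive Stein exponent of two loss-dephasing channels at high energy, including its leading finite-energy correction. When the transmissivities agree, the classical limit is approached as $1/E$ with loss and as $1/E^2$ without it. When they differ, the classical relative entropy is replaced by the logistic average (2).

Several questions remain. At a fixed finite energy we have bounds rather than an exact value. Our attaining measurements are collective, and it would be useful to find practical receivers that approach them. Thermal noise, and phase densities with zeros or discontinuities, also lie outside our assumptions.

## Appendix A: Proof of Lemma 3

Every tame scalar function satisfies

$$
\dot f(0)=\int_\partial\big(f-f(0)\big). \tag{A1}
$$

To see this, apply Cauchy's theorem to $\pi(f(z)-f(0))/\sin^2\pi z$, indenting the contour at $0$. Near $0$, this function is $\dot f(0)/(\pi z)+O(1)$. The two edges contribute $i\int_\partial(f-f(0))$, and the indentation contributes $-i\dot f(0)$.

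Write $D=D(\rho_0\|\rho_1)$. For part (a), take $f(z)=\operatorname{Tr}[\rho_0^z\,\omega_z\,\rho_1^{-z}]$. Then $f(0)=1$ and $\dot f(0)=D+\operatorname{Tr}\dot\omega_0$. On $\mathsf L$, we have $|f|\le\|\omega_z\|_1$. On $\mathsf R$, the operator $B_z^\dagger\rho_1^{-1/2}$ is an isometry, and so

$$
|f|\le\|C_z\|_2\le\tfrac12(1+\|C_z\|_2^2).
$$

The real part of (A1) proves (a).

In part (b), $\|\omega_z\|_1\le\|A\|_2\|C_z\|_2=\|C_z\|_2$ on $\mathsf L$, and so (a) gives $D\le\Psi$. For the other bound, take

$$
f(z)=\operatorname{Tr}\big[(\omega_z-\rho_0^{1-z}\rho_1^z)X_z\big].
$$

Then $f(0)=0$ and $\dot f(0)=D+\operatorname{Tr}\dot\omega_0$. Put $U=A^\dagger X_z^\dagger$ on $\mathsf L$ and $U=X_z^\dagger B_z$ on $\mathsf R$. On both edges, $\operatorname{Tr}[\omega_zX_z]=\operatorname{Tr}[C_zU^\dagger]$. By Cauchy–Schwarz, $|\operatorname{Tr}[\rho_0^{1-z}\rho_1^zX_z]|$ is at most $\|X_z\rho_0^{1/2}\|_2=\|U\|_2$ on $\mathsf L$, and at most $\|\rho_1^{1/2}X_z\|_2=\|U\|_2$ on $\mathsf R$. Therefore

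$$
\operatorname{Re}f\ge\operatorname{Re}\operatorname{Tr}[C_zU^\dagger]-\frac{1+\|U\|_2^2}2=\frac{\|C_z\|_2^2-1}2-\frac{\|C_z-U\|_2^2}2.
$$

Another application of (A1) finishes the proof. ∎

## Appendix B: Proof of Lemma 4

Write $\ln q=\sum_jc_je^{ij\phi}$ and $x_j=\lambda j$. Define

$$
G_z:=\sum_jc_je^{ij\phi}\,\frac{1-e^{-zx_j}}{2\sinh(x_j/2)},\qquad
H_z:=\sum_j\frac{c_je^{ij\phi}}{2\sinh(x_j/2)}\Big(z-\frac{1-e^{-zx_j}}{1-e^{-x_j}}\Big).
$$

When $x_j=0$, the multipliers of $c_je^{ij\phi}$ are read as $z$ and $z(z-1)/2$. The multipliers and their $z$-derivatives are polynomially bounded in $|j|$ and $|z|$. This holds for $G$ on $0\le\operatorname{Re}z\le\frac12$, and for $H$ on $0\le\operatorname{Re}z\le1$. Since the $c_j$ decay faster than any power, both functions are tame on their strips. Termwise, $H_{1+it}-H_{it}=G_{it}$ and $H_0=H_1=0$.

With primes denoting $\partial_\phi$, set

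$$
F_z:=p^ze^{-G_z},\qquad a_z:=i\,(G_z-z\ln p)',
$$

$$
h_z:=i\Big(H_z-\frac{z(z-1)}2\ln p\Big)',\qquad y_z:=\overline{h_{1-\bar z}}.
$$

For $t=\operatorname{Im}z$, the Fourier coefficients of $2\operatorname{Re}G_z$ are

$$
c_j\,e^{-itx_j}\,\frac{\sinh(x_j\operatorname{Re}z)}{\sinh(x_j/2)}.
$$

Thus $\operatorname{Re}G_z$ is bounded, so that $F_z$ and $1/F_z$ are tame. Moreover, $2\operatorname{Re}G_z$ equals $0$ on $\mathsf L$ and $\ln q_t$ on $\mathsf R$.

The characteristic function of the logistic density in (2) is $(x/2)/\sinh(x/2)$. It follows that $\dot G_{it}(\phi)=g(\phi-\lambda t)$. This gives $\langle\dot F_0\rangle=\langle\ln p-g\rangle=\Gamma$ and $a_{it}=v_t$, completing properties 1 and 2. Property 3 follows from $h_{1+it}=h_{it}+a_{it}$, from $h_0=h_1=0$, and from $1-\bar z=z$ on $\mathsf R$.

Each of $hy$, $ha$, $h^2$, and $y^2$ vanishes to second order at $0$, so its boundary integral is zero by (A1). Since $a$ is real on $\mathsf L$, the first two products give

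$$
\int_\partial|h|^2=-\int_{\mathsf L}ha=\int_{\mathsf R}ha.
$$

The last two give

$$
\int_{\mathsf L}h^2=-\int_{\mathsf R}h^2=-\int_{\mathsf R}\bar y^2=\int_{\mathsf L}\bar y^2=\int_{\mathsf L}(h+a)^2.
$$

Hence $\int_{\mathsf L}ha=-\frac12\int_{\mathsf L}a^2$, which proves (10). The relations used here are real-linear in $(a,h,y)$, so the argument also applies to the averaged and centered functions. ∎

## Appendix C: Proof of Lemma 5

On $\mathsf L$, we have $|s_z|=p$. Since $S_{k,z}|m\rangle=s_z(1+h_z\cdot\gamma_k(m))e^{im\cdot\phi}$, equation (12) follows.

For smooth $f$, Taylor's theorem for $\gamma_k(m+j)$ gives

$$
\gamma_k^\mu(\hat n)\big(e^{im\cdot\phi}f\big)=e^{im\cdot\phi}\Big(\gamma^\mu f-i\sum_\nu\partial_\nu\gamma^\mu\,\partial_\nu f\Big)+O\big(\|\gamma''\|_\infty\|f''\|_2\big)
$$

in $L^2$. Apply this to $f=\overline{sh^\mu}$ and use $|s|^2=pq_t$ on $\mathsf R$. The left-hand side of (13) becomes

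$$
\Big\langle\Big|1+h\cdot\gamma+i\sum_{\mu,\nu}\partial_\nu\gamma^\mu\,\frac{\partial_\nu(sh^\mu)}s\Big|^2\Big\rangle+O(\|\gamma''\|_\infty).
$$

Since $p/s=F$ and $\partial_\nu F=ia^\nu F$, integration by parts yields

$$
\big\langle i\,\partial_\nu(sh^\mu)/s\big\rangle=\langle h^\mu a^\nu\rangle.
$$

Expanding the square now proves (13), because the omitted terms are $O(|\gamma|\|\gamma'\|_\infty+\|\gamma'\|_\infty^2)$. ∎

## Appendix D: The remainder in Proposition 7

The definition of $\Delta$ and the boundedness of $\gamma$ imply $\|(\gamma\psi)(\cdot+e_\mu)-\gamma\psi\|=O(\Delta)$. Telescoping along a lattice path then gives, for $j\in\mathbb Z^r$,

$$
\big\|\psi(\cdot+j)-\psi-\tfrac12(j\cdot\gamma)\psi\big\|=O(|j|^2\Delta).
$$

For a smooth function $f(\phi)$, the $(m+j,m)$ entry of $\psi f$ is $\hat f(j)\psi(m+j)$. Hence, in Hilbert–Schmidt norm,

$$
\psi f=f\psi-\frac i2\,\nabla f\cdot\gamma\psi+O\Big(\Delta\sum_j|j|^2|\hat f(j)|\Big). \tag{D1}
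$$

Similarly, the commutator $[\gamma^\mu,f]$ has operator norm $O(\Delta\sum_j|j||\hat f(j)|)$. Recall also that $\|\psi\|=1$ and $\||\gamma|^2\psi\|\le\Delta$. Consequently, a product of smooth functions with one factor $\psi$ and one factor $\gamma^\mu$ can be reordered arbitrarily, at a cost $O(\Delta)$ in Hilbert–Schmidt norm.

Compressing $X_z$ multiplies each difference in Lemma 3(b) by a projection, so it suffices to estimate the uncompressed differences. On both edges, $\nabla\bar F=-i\bar a\bar F$.

On $\mathsf L$, we have $s=p\bar F$ and $\bar a=a$. Equations (26), (27), and (D1) give

$$
\begin{aligned}
(C_z-A^\dagger X_z^\dagger)\,e^{it\Lambda}
&=p^{1/2}\big[\bar F(1+h\cdot\gamma)\psi-\psi Y_z^\dagger\big]\\
&=p^{1/2}\bar F\,(h+a-\bar y)\cdot\gamma\psi+O(|t|\Delta).
\end{aligned}
$$

The factor $|t|$ appears because only $\bar F-1$ and $\overline{F(y-a/2)}$ are moved past $\psi$ or $\gamma$. These functions and all their $\phi$-derivatives vanish at $t=0$.

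On $\mathsf R$, we have $s=q_t\bar F$, and so

$$
\begin{aligned}
C_z-X_z^\dagger B_z
&=\psi S_zq_t^{-1/2}-Y_z^\dagger\psi\,q_t^{1/2}\\
&=q_t^{1/2}\bar F\,(h-\bar y)\cdot\gamma\psi+O(\Delta).
\end{aligned}
$$

Here the derivatives of $q_t^{1/2}$ from (D1) cancel between the two terms. The contribution $-\bar a/2$ from $\nabla\bar F$ cancels the contribution $+\bar a/2$ from (27).

Both leading terms vanish by property 3 of Lemma 4, which proves the claimed estimates. ∎
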